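# A Convexity Proof of Privacy for the Matrix Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Matrix Gaussian Mechanism (MGM) of Yang *et al.* protects a matrix-valued query with noise that is correlated along rows and columns. Their main theorem gives a condition on the two covariance matrices under which the mechanism is $(\epsilon,\delta)$-differentially private. Existing routes to this theorem control the privacy loss through its tail, its moments or its exact distribution. We give a short proof that needs none of these. When the mean of the noise moves along a line at unit speed, the probability of any event, multiplied by $e^{t^2/2}$, is convex in the position $t$. The theorem follows because a convex function on an interval is at most the larger of its endpoint values. The proof keeps the original constants, holds for every $\epsilon$, and also covers the two directional variants of MGM.

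## 1 Introduction

Gradients, features and weights in machine learning are often matrices, and a common way to release them privately is to add Gaussian noise. Yang *et al.* [1] study noise with separate row and column covariances. Their main result, [1, Thm. 1], guarantees differential privacy when a product of two Frobenius norms is below an explicit threshold.

The proof in [1] confines the noise to a ball by a chi-square concentration inequality, which is stated there without proof, and then bounds a density ratio on that ball. A shorter route is available: whiten the noise and analyze the ordinary Gaussian mechanism as in [2]. However, that route must still find the outputs where the density ratio is large, treat them separately, and estimate their probability.

In this work, we avoid these steps by comparing three Gaussians instead of two. We extend the line through the two query answers to an auxiliary point and use convexity along it. The neighboring answer supplies the factor $e^\epsilon$. The auxiliary point supplies $\delta$, and all we need there is that a probability is at most one.

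Our contributions are as follows. First, we prove [1, Thm. 1] in full from the Cauchy–Schwarz inequality and the convexity of the exponential. Second, we obtain the other two privacy theorems of [1] with one further line each. Finally, we compare the argument with the shortest earlier ones. The contribution is the proof; we do not claim a new noise calibration.

## 2 Related Work

Two lines of research bear on our argument.

### 2.1 Analyses of Gaussian Mechanisms

The classical analysis bounds the probability that the privacy loss, that is, the logarithm of the density ratio, exceeds $\epsilon$ [3], [4]. Le Ny and Pappas [2, Thm. 3] give a compact version valid for all $\epsilon>0$. Hall *et al.* [5] treat general covariances for $\epsilon\le1$ by measuring sensitivity in the Mahalanobis norm, a device we also use. Balle and Wang [6] determine the exact privacy condition. For matrices, the concentration argument of [1] follows that of Chanyaswad *et al.* [7], while [8] carries the exact condition of [6] over to matrix Gaussian noise.

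Bun and Steinke [9] and Mironov [10] work with Rényi divergences instead. Our proof ends with a maximum in place of the sum in the definition of privacy. This stronger form already appears in the proof of [10, Prop. 3].

### 2.2 Convexity of Gaussian Averages

The convexity we use is the classical convexity of a Laplace transform. Its logarithmic strengthening, known as semi-log-convexity, is central to the work of Eldan and Lee [11] and Lehec [12]. Comparing Gaussian averages at two points is also the subject of Wang's Harnack inequality [13], whose links to Rényi divergence and privacy are developed in [14], [15]. We have not seen $(\epsilon,\delta)$-privacy read off directly from convexity at three points. No result from these works is assumed below.

## 3 Preliminaries

This section fixes the privacy notion and proves the one matrix inequality we need.

### 3.1 Differential Privacy

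Two datasets are *adjacent* if they differ in one record. Throughout, $\epsilon\ge0$ and $0<\delta<1$.

**Definition 1** ($(\epsilon,\delta)$-Differential Privacy)**.** *A mechanism $\mathbf M$ is $(\epsilon,\delta)$-differentially private if all adjacent $X,X'$ and all measurable sets $\mathcal O$ satisfy*

$$\Pr(\mathbf M(X)\in\mathcal O)\le e^\epsilon\Pr(\mathbf M(X')\in\mathcal O)+\delta. \tag{1}$$

### 3.2 Relevant Definitions and Lemmas

**Definition 2** (Mahalanobis norm)**.** *Fix invertible $U_1\in\mathbb R^{m\times m}$ and $U_2\in\mathbb R^{n\times n}$. For $A\in\mathbb R^{m\times n}$, put*

$$\|A\|_U=\|U_1^{-1}AU_2^{-\top}\|_F,$$

*where $\|\cdot\|_F$ is the Frobenius norm. We write $\langle\cdot,\cdot\rangle_U$ for the inner product of this Euclidean norm.*

**Lemma 1.** *Matrices of compatible sizes satisfy $\|AB\|_F\le\|A\|_F\|B\|_F$.*

*Proof.* With $a_i$ the rows of $A$ and $b_j$ the columns of $B$, Cauchy–Schwarz gives $\sum_{i,j}(a_i\cdot b_j)^2\le\sum_i\|a_i\|_2^2\sum_j\|b_j\|_2^2$. □

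## 4 Matrix Gaussian Mechanism

We recall the mechanism of [1], then state and prove its privacy theorem.

**Definition 3** ($l_2$-sensitivity)**.** *For a query $f$ with values in $\mathbb R^{m\times n}$, let $s_2(f)$ be the supremum of $\|f(X)-f(X')\|_F$ over adjacent $X,X'$.*

**Definition 4** (Matrix Gaussian Mechanism)**.** *Let $\Sigma_k=U_kU_k^\top$ for $k=1,2$. The distribution $\mathcal{MN}_{m,n}(\mathbf 0,\Sigma_1,\Sigma_2)$ has density $c\exp(-\frac12\|Y\|_U^2)$ at $Y\in\mathbb R^{m\times n}$, where $c$ is a normalizing constant. On input $X$, MGM draws $\mathcal Z$ from this distribution and returns $f(X)+\mathcal Z$.*

As in [1, Table 1], let

$$\zeta=\zeta(\delta)=\Big(-2\ln\delta+2\sqrt{-mn\ln\delta}+mn\Big)^{1/2}.$$

The last two summands are nonnegative, so $e^{-\zeta^2/2}\le\delta$. We take $0<s_2(f)<\infty$, as is needed for the following threshold to be defined.

**Theorem 1** ([1, Thm. 1])**.** *Let $\alpha=s_2^2(f)$ and $\beta=2\zeta s_2(f)$. If*

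$$\|U_1^{-1}\|_F^2\|U_2^{-1}\|_F^2\le\frac{\big(-\beta+\sqrt{\beta^2+8\alpha\epsilon}\big)^2}{4\alpha^2}, \tag{2}$$

*then MGM is $(\epsilon,\delta)$-differentially private.*

*Proof.* Fix adjacent $X,X'$ and a measurable set $\mathcal O$. Write $f(X')-f(X)=\mu V$ with $\mu\ge0$ and $\|V\|_U=1$. The right side of (2) equals $(\sqrt{\zeta^2+2\epsilon}-\zeta)^2/s_2^2(f)$, so Lemma 1 gives

$$\mu\le s_2(f)\,\|U_1^{-1}\|_F\|U_2^{-1}\|_F\le\sqrt{\zeta^2+2\epsilon}-\zeta. \tag{3}$$

Put $C=f(X)-\zeta V$. The line $C+tV$ passes through $f(X)$ at $t=\zeta$ and through $f(X')$ at $t=\zeta+\mu$. Expanding $\|Y-C-tV\|_U^2$ in the density gives

$$F(t):=e^{t^2/2}\Pr(C+tV+\mathcal Z\in\mathcal O)=c\int_{\mathcal O}e^{t\langle Y-C,V\rangle_U}\,e^{-\frac12\|Y-C\|_U^2}\,dY. \tag{4}$$

The integrand is convex in $t$, hence so is $F$. Therefore $F(\zeta)\le\max\{F(0),F(\zeta+\mu)\}$. Since $F(0)\le1$, dividing by $e^{\zeta^2/2}$ yields

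$$\Pr(f(X)+\mathcal Z\in\mathcal O)\le\max\Big\{e^{-\zeta^2/2},\ e^{((\zeta+\mu)^2-\zeta^2)/2}\Pr(f(X')+\mathcal Z\in\mathcal O)\Big\}. \tag{5}$$

The first exponential is at most $\delta$, and the second is at most $e^\epsilon$ by (3). This proves (1). □

The proof explains the shape of (2): it ensures that the weight $e^{t^2/2}$ grows by a factor of at most $e^\epsilon$ between the two query answers. After (3), we used only the bound on $\mu$ and the facts $\zeta\ge0$ and $e^{-\zeta^2/2}\le\delta$. The same lines, with $r$ in place of $\zeta$, thus prove the following.

**Corollary 1.** *Let $r\ge\sqrt{2\ln(1/\delta)}$, and suppose that $\|f(X')-f(X)\|_U\le\sqrt{r^2+2\epsilon}-r$ for all adjacent $X,X'$. Then all such pairs and all measurable $\mathcal O$ satisfy*

$$\Pr(f(X)+\mathcal Z\in\mathcal O)\le\max\big\{\delta,\ e^\epsilon\Pr(f(X')+\mathcal Z\in\mathcal O)\big\}.$$

The choice $r=\sqrt{2\ln(1/\delta)}$ removes the dimension from the threshold and recovers the calibration of [9].

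## 5 Unimodal Gaussian Noise

In [1], two sharper conditions are given for the case where $U_2$ is the identity $\mathbf E_2$. Both follow from Corollary 1 with $r=\zeta$. We write $\Delta=f(X')-f(X)$ for an adjacent pair.

### 5.1 Unimodal Directional Noise

**Theorem 2** ([1, Thm. 2])**.** *If $U_2=\mathbf E_2$ and $\|U_1^{-1}\|_F^2$ is at most the right side of (2), then MGM is $(\epsilon,\delta)$-differentially private.*

*Proof.* By Lemma 1, $\|\Delta\|_U\le s_2(f)\|U_1^{-1}\|_F\le\sqrt{\zeta^2+2\epsilon}-\zeta$, so Corollary 1 applies. □

### 5.2 Independent Directional Noise

**Theorem 3** ([1, Thm. 3])**.** *Let $U_1=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ and $U_2=\mathbf E_2$. Suppose all entries of $f$ take values in $[a,b]$, where $a<b$, and put $\hat s_2(f)=(b-a)\sqrt{mn}$. Then MGM is $(\epsilon,\delta)$-differentially private whenever*

$$\|U_1^{-1}\|_F^2\le\frac{m}{\hat s_2^2(f)}\Big(\sqrt{\zeta^2+2\epsilon}-\zeta\Big)^2.$$

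*Proof.* Corollary 1 applies because

$$\|\Delta\|_U^2=\sum_{i,j}\frac{\Delta_{ij}^2}{\sigma_i^2}\le n(b-a)^2\|U_1^{-1}\|_F^2\le\Big(\sqrt{\zeta^2+2\epsilon}-\zeta\Big)^2.\qquad\square$$

## 6 Comparison with Other Proofs

Each route to Thm. 1 discussed here needs a norm bound such as (3) and expands a square in the Gaussian exponent. Table 1 lists what each needs beyond those shared steps.

TABLE 1
Further steps in each route to Thm. 1

| Route | Gaussian calculation | Passage to $(\epsilon,\delta)$-privacy |
|---|---|---|
| Ball [1], [7] | Chi-square concentration [16] | Split the event; bound the density ratio on the ball |
| Half-space [2] | Law of a linear form; normal tail bound | Find where the ratio exceeds $e^\epsilon$; split the event |
| Exact [6], [8] | Law of the privacy loss; normal tail bound | Characterize the worst event; compare with (2) |
| Rényi [10] | Rényi divergence of two Gaussians | Hölder's inequality; two cases; choice of order |
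| This work | None | Endpoint bound for a convex function |

### 6.1 Comparison with Tail-Bound Proofs

The shortest earlier proof we know is the half-space route. It shows that the density ratio exceeds $e^\epsilon$ only on a half-space, and splits $\mathcal O$ accordingly. It then reduces the mass of that half-space to one dimension, using the fact that a linear form in independent normal variables is normal. To reach (2), it finally needs $\Pr(\mathcal N(0,1)>\zeta)\le e^{-\zeta^2/2}$, which has a proof of its own. In Section 4 the convexity of (4) replaces all four steps. The event is never divided, and no integral is evaluated. In return for their extra work, [2], [6] and [8] obtain sharper calibrations than Corollary 1.

Convexity also gives conclusions that the tail criterion cannot. Let $P$ and $P'$ be the probabilities of $\mathcal O$ on inputs $X$ and $X'$, and suppose $0<\mu<1/2$. Define $F$ with $r=1-\mu$ in place of $\zeta$. The chord inequality $F(r)\le\mu F(0)+rF(1)$ gives

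$$P\le\mu e^{-r^2/2}+re^{(1-r^2)/2}P'\le\mu+P',$$

because $te^{-t^2/2}$ increases on $[0,1]$. This is (1) with $\epsilon=0$ and $\delta=\mu$. The bound is known with a better constant, but it cannot come from bounding the probability of a positive privacy loss, which is at least $1/2$ [6, Sec. 2].

### 6.2 Comparison with Rényi Proofs

The argument of [10] is the closest to ours in spirit. For $\mu>0$, put $\lambda=1+\zeta/\mu$, and let $p,p'$ be the two output densities. The Rényi route integrates $p^\lambda(p')^{1-\lambda}$, applies Hölder's inequality to obtain

$$P\le\big(e^{\lambda\mu^2/2}P'\big)^{1-1/\lambda},$$

and then removes the fractional power by distinguishing small from large $P'$. Our point $C$ is the center of the Gaussian proportional to $p^\lambda(p')^{1-\lambda}$, so the same exponential tilt underlies both proofs. Taking $C$ as the origin of the line makes the divergence, Hölder's inequality and the conversion unnecessary, since (5) is already the privacy inequality. The Rényi route additionally supports composition, which Thm. 1 does not require.

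## 7 Conclusion

We have proved the privacy theorem for the Matrix Gaussian Mechanism, with its original constants, by evaluating one convex function at three points. The argument uses no concentration inequality, privacy-loss distribution or divergence. It also yields the unimodal and independent directional noise theorems, and shows that the dimension-dependent terms of $\zeta(\delta)$ play no role in any of the three.

## References

Statement numbers for [2], [6] and [10] refer to the arXiv versions.

[1] J. Yang, L. Xiang, J. Yu, X. Wang, B. Guo, Z. Li, and B. Li, "Matrix Gaussian mechanisms for differentially-private learning," *IEEE Transactions on Mobile Computing*, DOI 10.1109/TMC.2021.3093316.

[2] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Transactions on Automatic Control*, vol. 59, no. 2, pp. 341–354, 2014. arXiv:1207.4305.

[3] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006, pp. 486–503.

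[4] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, no. 3–4, pp. 211–407, 2014.

[5] R. Hall, A. Rinaldo, and L. Wasserman, "Differential privacy for functions and functional data," *Journal of Machine Learning Research*, vol. 14, pp. 703–727, 2013.

[6] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *ICML*, 2018. arXiv:1805.06530.

[7] T. Chanyaswad, A. Dytso, H. V. Poor, and P. Mittal, "MVG mechanism: Differential privacy under matrix-valued query," in *ACM CCS*, 2018, pp. 230–246.

[8] J. Yang, L. Xiang, W. Li, W. Liu, and X. Wang, "Improved matrix Gaussian mechanism for differential privacy," arXiv:2104.14808, 2021.

[9] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *Theory of Cryptography Conference*, 2016, pp. 635–658.

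[10] I. Mironov, "Rényi differential privacy," in *IEEE Computer Security Foundations Symposium*, 2017, pp. 263–275. arXiv:1702.07476.

[11] R. Eldan and J. R. Lee, "Regularization under diffusion and anticoncentration of the information content," *Duke Mathematical Journal*, vol. 167, pp. 969–993, 2018.

[12] J. Lehec, "Regularization in $L_1$ for the Ornstein–Uhlenbeck semigroup," *Annales de la Faculté des Sciences de Toulouse*, vol. 25, pp. 191–204, 2016.

[13] F.-Y. Wang, "Logarithmic Sobolev inequalities on noncompact Riemannian manifolds," *Probability Theory and Related Fields*, vol. 109, pp. 417–424, 1997.

[14] J. M. Altschuler and S. Chewi, "Shifted composition I: Harnack and reverse transport inequalities," arXiv:2311.14520, 2023.

[15] X. Chang, Y. Jiang, C. Mostajeran, and Q. Hu, "Geometric Rényi differential privacy: Ricci curvature characterized by heat diffusion mechanisms," arXiv:2604.20761, 2026.

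[16] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, vol. 28, no. 5, pp. 1302–1338, 2000.
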